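# Diffusion Index Forecasting with Matrix Data and Unrestricted Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion index forecasts from $T$ observations of a matrix with $d$ entries, with no rank restriction on the loadings. For one factor and independent Gaussian factors and errors, we find the minimax excess forecast risk over all loadings with given singular values. The result has the exact leading constant, up to an arbitrarily small relative change in $T$, when this risk vanishes more slowly than $\log(dT)/T$. A single forecast attains it without knowing the singular values. Up to constants, the inverse risk is the sum of two terms. One is available after vectorization, and the other comes from the squared singular values above $\sqrt d/T$. Below this threshold the matrix layout is worth at most a constant factor. The upper bound extends to several factors and, in a weaker form, to cross-sectionally dependent errors. For higher-order tensors with randomly transformed loadings, we prove an analogous limitation for low-degree polynomial filters.

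## 1 Introduction

Diffusion index forecasts summarize a large panel by a few estimated factors and regress the target on them (Stock and Watson, 2002; Bai and Ng, 2006). When each observation is a matrix, such as a table of bilateral trade flows, the forecaster must first decide whether to vectorize it. Chen, Han and Yu (2025) argue for keeping the layout. They assume a Canonical Polyadic (CP) model, in which every factor has a rank-one loading, and derive convergence rates and prediction intervals. Given a warm start and serially uncorrelated errors, their consistency condition is weaker than the one they obtain for principal components.

That result compares two estimators under a restrictive model. In their trade application, for instance, self-exports are set to zero, and deleting the diagonal of a dense rank-one matrix gives it full rank. The underlying questions concern an arbitrary loading matrix. How accurate can a forecast be? How much of that accuracy comes from the layout? Can it be attained without knowing which structure, if any, the loading has?

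We answer these questions in the Gaussian one-factor model with independent observations. For a $d_1\times d_2$ loading $L$, with $d_1\le d_2$ and $d=d_1d_2$, define the *spectral information*

$$
\mathcal I(L,\tau)=\sum_{j=1}^{d_1}\phi_j(\sqrt\tau)^2,\qquad \phi_j(\mu)=\frac{\partial}{\partial\mu}\,\mathbb E\,\sigma_j(\mu L+Z). \tag{1}
$$

Here $Z$ has independent standard normal entries and $\sigma_j$ is the $j$th singular value. Thus $\mathcal I$ is the squared speed at which the expected scree plot moves as the signal grows. Our results are as follows.

1. Let $\beta$ be the coefficient of the factor. Over loadings with the singular values of $L$, the minimax excess risk is $\beta^2/\mathcal I(L,T)$, up to factors arbitrarily close to one in the risk and in $T$. This holds when $\mathcal I$ diverges more slowly than $T/\log(dT)$.
2. One forecast attains this bound for all such loadings. It is a regression on $O(\log d)$ indices. It can be computed in polynomial time if $\mathcal I$ still diverges after $T$ is multiplied by the population $R^2$ of the target.
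3. Up to constants, $\mathcal I$ is a vectorization term plus a sum over the singular values with $T\sigma_j(L)^2>\sqrt d$. The constant one in this threshold is sharp.

For $T=o(d_1)$ and away from the threshold, it follows that uniformly consistent forecasting is possible exactly when either vectorization or one rank-one filter achieves it. In longer samples both can fail while our forecast is consistent. We also give extensions to several factors, dependent errors and higher-order tensors, for which we do not claim exact minimaxity.

Our work is related to several literatures. Theory for tensor factor models imposes low-rank loadings (Chen, Yang and Zhang, 2022; Han et al., 2024; Chang et al., 2026), while theory for weak vector factors ignores the layout (Bai and Ng, 2023). Weighting observations by proxies or by the target follows Kelly and Pruitt (2015); see Hou, Gao and Tsay (2026) for supervision with matrix predictors. Fan and Liao (2022) show that useful filters need not estimate the loadings consistently.

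The closest mathematical work concerns rotation-invariant matrix denoising, with bounded rank (Gavish and Donoho, 2017) or growing rank (Bun et al., 2016; Troiani et al., 2022; Pourkamali, Barbier and Macris, 2024). It determines the leading-order estimation error when the spectrum has a limit. Forecasting depends instead on the *recovered* part of $\|L\|_F^2$, which can diverge while being a vanishing fraction of the total. We therefore need relative accuracy for this part, for arbitrary spectra and aspect ratios.

For bounded rank, our threshold is the transition of Baik, Ben Arous and Péché (2005) and Benaych-Georges and Nadakuditi (2012). Fitting spectral weights on held-out data appears in Lam (2016). Our proofs also use second-moment bounds as in Montanari, Reichman and Zeitouni (2015), and bidiagonalization as in Bloemendal and Virág (2013).

Section 2 presents the model and the forecast, and Section 3 the main results. Section 4 treats dependent errors and higher-order tensors. Section 5 concludes. Proofs are in the Appendix.

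### 1.1 Notation and Preliminaries

We write $\langle A,B\rangle$ for the entrywise inner product, $\|A\|_F$ for its norm and $\|A\|_2$ for the spectral norm. The singular vectors of $A$ are $u_j(A)$ and $v_j(A)$. Constants $c,C$ may depend on quantities held fixed, but not on $T$, $d_1$ or $d_2$.

For a nonnegative, nonincreasing $w\in\mathbb R^{d_1}$, put

$$
\Phi_w(A)=\sum_j w_j\sigma_j(A),\qquad B_w(A)=\sum_j w_j\,u_j(A)v_j(A)^\top .
$$

Let $\mathcal W$ be the set of such $w$ with unit norm. By von Neumann's trace inequality, $\Phi_w(A)$ is the maximum of $\langle B,A\rangle$ over matrices $B$ with singular values $w$. Hence $\Phi_w$ is convex and $\|w\|$-Lipschitz, and

$$
\Phi_w(A')\ge\Phi_w(A)+\langle B_w(A),A'-A\rangle . \tag{2}
$$

## 2 Model and Estimation

Consider the model

$$
y_{t+h}=\beta^\top f_t+\epsilon_{t+h},\qquad X_t=\sum_{i=1}^r f_{it}L_i+E_t ,
$$

where $L_1,\dots,L_r\in\mathbb R^{d_1\times d_2}$ are arbitrary. The CP model is the case in which each has rank one. For $a\in\mathbb R^r$, write $L(a)=\sum_i a_iL_i$. When $r=1$, we write $L=L_1$.

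A forecast $\hat y$ of $y_{T+h}$ uses the data up to time $T$. Its excess risk is

$$
R(\hat y)=\mathbb E(\hat y-\beta^\top f_T)^2 .
$$

Fix a small $\delta>0$. Divide $\{1,\dots,d_1\}$ into bins $(k_l,k_{l+1}]$, where $k_0=0$ and

$$
k_{l+1}=\min\{d_1,\ k_l+\max(1,\lfloor\delta k_l\rfloor)\}.
$$

There are at most $C\log(2d)$ bins. The *spectral forecast* is constructed as follows.

**Step 1.** Set $m=\lfloor(1-\delta)T\rfloor$. From the observations indexed by $t\le m$, obtain a *pilot*. This is an $r$-dimensional subspace $\hat{\mathcal F}\subset\mathbb R^m$ that approximates the column space of $F=(f_1,\dots,f_m)^\top$.

**Step 2.** Take a $(dT)^{-1}$-net $\mathcal N$ of the unit sphere of $\hat{\mathcal F}$, with at most $(3dT)^r$ points. For each $g\in\mathcal N$, compute the singular value decomposition of $Y(g)=\sum_{t\le m}g_tX_t$.

**Step 3.** For each bin, form the filter $\sum_{j\in\text{bin}}u_jv_j^\top$. Include $Y(g)$ as one more filter. Each filter $B$ defines an index $\langle B,X_t\rangle$.

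**Step 4.** For each choice of $r$ points of $\mathcal N$, regress $y_{t+h}$ on their indices over $m<t\le T-h$. Keep the regression with the smallest residual sum of squares.

**Step 5.** Evaluate this regression at $t=T$ and truncate the result to $[-\sqrt T,\sqrt T]$.

With one factor, Steps 2–5 require one decomposition and one regression. We consider three pilots.

- The *proxy pilot* is spanned by the paths of $r$ observed proxies $z_t$. When $r=1$, we take $z_t=y_{t+h}$.
- The *cross-fitted pilot*, for $r=1$, splits $\{1,\dots,m\}$ into $\lceil1/\delta\rceil$ nearly equal blocks. Each block is predicted by running Steps 1–4 on the other blocks with the proxy pilot. The vector of predictions spans $\hat{\mathcal F}$.
- The *search pilot* minimizes, to within one, the following criterion over $r$-dimensional subspaces $\mathcal G$:

$$
\sup\big\{|\Phi_w(Y(g))-\Phi_w(Y(g'))| :\ w\in\mathcal W_0,\ \|g\|=\|g'\|=1,\ P_{\mathcal G}g=P_{\mathcal G}g'\big\}. \tag{3}
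$$

Here $P_{\mathcal G}$ is the orthogonal projector and $\mathcal W_0$ is the finite set in Lemma B.1. The first two pilots take polynomial time. We use the third only to establish what is statistically possible.

## 3 Asymptotic Properties

**Assumption 3.1.**

(i) The vectors $f_t\sim N(0,I_r)$, the errors $\epsilon_{t+h}\sim N(0,\sigma_\epsilon^2)$ and the standard normal entries of the $E_t$ are all independent.

(ii) The quantities $r$, $h\ge1$, $\beta\ne0$ and $\sigma_\epsilon>0$ are fixed. As $T\to\infty$, $\log d=o(T)$ and $\max_i\|L_i\|_F^2=O(d)$.

The dimensions and loadings may otherwise vary freely with $T$. The last condition says only that no factor is stronger than a conventional strong factor.

### 3.1 The Efficiency Bound

For a unit vector $a$, let $\mathcal O_a$ be the set of loadings

$$
L_i+a_i\{UL(a)V^\top-L(a)\},\qquad i=1,\dots,r,
$$

where $U$ and $V$ range over orthogonal matrices. This rotates the loading of $a^\top f_t$ and fixes the loadings of the orthogonal combinations.

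**Theorem 3.1.** Suppose Assumption 3.1 holds, and fix $\eta\in(0,1)$. For all large $T$, every unit vector $a$ and every forecast $\hat y$,

$$
\sup_{\mathcal O_a}R(\hat y)\ \ge\ \frac{(1-\eta)(\beta^\top a)^2}{1+\mathcal I(L(a),(1+\eta)T)} .
$$

The forecast may use knowledge of $\beta$ and $\mathcal O_a$.

**Remark 3.1.** For $r=1$, the class consists of all matrices with the singular values of $L$. A forecast that is unchanged by $X_t\mapsto UX_tV^\top$ has constant risk on this class, so the bound applies at $L$ itself. This covers principal components, ridge, nuclear-norm regression, and least-squares CP and Tucker fits. Methods that exploit entrywise sparsity or signs are not invariant and may do better at particular loadings.

### 3.2 Risk of the Spectral Forecast

We say that a pilot has *accuracy* $\varrho$, a positive constant, if with probability $1-O(T^{-2})$,

$$
\|F^\top g\|^2\ge\varrho T\quad\text{for every unit }g\in\hat{\mathcal F}.
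$$

Suppose $(f_t,z_t,\epsilon_{t+h})$ is i.i.d. centered Gaussian with a fixed law, independent of the $E_t$. If the smallest canonical correlation of $f_t$ and $z_t$ is $\rho>0$, concentration of sample covariances gives the proxy pilot accuracy $(1-2\delta)\rho^2$. For one factor with the target as proxy, $\rho^2=\beta^2/(\beta^2+\sigma_\epsilon^2)$.

**Theorem 3.2.** Suppose Assumption 3.1 holds and the pilot has accuracy $\varrho$. Fix $\eta\in(0,1)$ and take $\delta$ small enough. For all large $T$, the spectral forecast satisfies

$$
R\le(1+\eta)\max_{\|a\|=1}\frac{(\beta^\top a)^2}{1+\big(\sqrt{\mathcal I(L(a),(1-\delta)\varrho T)}-C\big)_+^2}+C\,\frac{\log(dT)}T .
$$

The pilot may depend arbitrarily on the training data. Those data can therefore be used twice, which brings the accuracy close to one.

**Theorem 3.3.** Suppose Assumption 3.1 holds. Fix $\eta\in(0,1)$ and take $\delta$ small enough. Assume one of the following:

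(i) $\min_{\|a\|=1}\mathcal I(L(a),(1-\eta)T)\to\infty$, and the search pilot is used;

(ii) $r=1$, $\mathcal I(L,(1-\eta)\rho^2T)\to\infty$, and the cross-fitted pilot is used.

Then, for all large $T$,

$$
R\le(1+\eta)\max_{\|a\|=1}\frac{(\beta^\top a)^2}{\mathcal I(L(a),(1-\eta)T)}+C\,\frac{\log(dT)}T .
$$

For one factor, Theorems 3.1 and 3.3 give our main result. Whenever $\mathcal I(L,(1-\eta)T)\to\infty$,

$$
\frac{(1-\eta)\beta^2}{1+\mathcal I(L,(1+\eta)T)}
\ \le\ \inf_{\hat y}\sup_{\mathcal O_1}R(\hat y)\ \le\
\frac{(1+\eta)\beta^2}{\mathcal I(L,(1-\eta)T)}+C\,\frac{\log(dT)}T . \tag{4}
$$

The lower bound allows knowledge of every singular value. The upper bound is attained with no such knowledge and no warm start.

**Remark 3.2.** For $r\ge2$, the two theorems involve the same ratio. However, the maximum in Theorem 3.3 may vary over $\mathcal O_a$, so they do not identify a minimax risk.

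### 3.3 The Value of the Matrix Layout

Write $s_j=\sigma_j(L)$ and define

$$
J_0=\frac{\|L\|_F^4}{\|L\|_F^2+d/\tau},\qquad
J_1(\theta)=\sum_{j:\ \tau s_j^2>\theta\sqrt d}\frac{s_j^4}{s_j^2+d_2/\tau}.
$$

**Theorem 3.4.** For each $\eta\in(0,1/2)$ there are constants $c,C>0$, depending only on $\eta$, such that for all $d_1\le d_2$, all $L$ and all $\tau>0$,

$$
c\{J_0+J_1(1+\eta)\}-\frac C\tau\ \le\ \mathcal I(L,\tau)\ \le\ C\{J_0+J_1(1-\eta)\}+\frac C\tau .
$$

Vectorizing treats the data as a $1\times d$ matrix. Its information is then of order $J_0$, apart from $O(1/\tau)$. The additional value of the layout is therefore measured by $J_1$. In particular, if $\tau s_1^2\le(1-\eta)\sqrt d$, the layout contributes at most a constant factor, whatever the rank of $L$.

**Corollary 3.1.** Suppose Assumption 3.1 holds with $r=1$ and $T=o(d_1)$. Suppose also that $Ts_1^2/\sqrt d\to\theta\in[0,\infty]\setminus\{1\}$. A forecast with $\sup_{\mathcal O_1}R\to0$ exists if and only if

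$$
T\|L\|_F^4/d\to\infty\qquad\text{or}\qquad\theta>1 .
$$

In the first case a vectorized forecast suffices. In the second, one rank-one filter suffices.

**Remark 3.3.** For rank-one $L$, the information rises from $O(1/T)$ to order $d_1/T$ across the threshold. This abrupt change is the reason for the factors $1\pm\eta$ on $T$ in (4).

**Remark 3.4.** Let $d_1=d_2=N$ and $s_j=s_1j^{-\alpha}$ with $0<\alpha<1/2$. Suppose $Ts_k^2\asymp N$ for some $1\le k\le N$. At $\tau\asymp T$, Theorem 3.4 gives

$$
\mathcal I/J_0\asymp1+(N/k)^{4\alpha-1}
$$

once $k$ exceeds a constant. Thus, for $k=o(N)$, the layout improves the order of the information exactly when $\alpha>1/4$.

For example, take $T\asymp N^{7/5}$ and $s_j^2=N^{-1/15}j^{-2/3}$. Then $J_0\asymp s_1^2\to0$ and $\mathcal I\asymp N^{1/10}$. By Theorem 3.1 for the $1\times d$ layout, every forecast invariant under rotations of $\operatorname{vec}(X_t)$ has risk at least $\beta^2-o(1)$. Any rank-one filter estimated from past data has risk at least $\beta^2/(1+s_1^2)$. Neither asymptotically improves on forecasting zero. The spectral forecast has risk $O(N^{-1/10})$ in polynomial time.

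## 4 Dependent Errors and Higher-Order Tensors

### 4.1 Cross-Sectional Dependence

The same forecast has a weaker guarantee when the error covariance is unknown.

**Theorem 4.1.** Modify Assumption 3.1 so that the $\operatorname{vec}(E_t)$ are i.i.d. $N(0,\Sigma_e)$ with $\|\Sigma_e\|_2\le1$. Suppose the pilot has accuracy $\varrho$ and is independent of the $E_t$, as the proxy pilot is. For a large enough constant $C_1$, put

$$
J^\circ(L)=\frac{\|L\|_F^4}{\|L\|_F^2+d/T}+\sum_{j:\ Ts_j^2\ge C_1(d_2+\log T)}s_j^2 .
$$

Then, for all large $T$,

$$
R\le C\sup_{\|a\|=1}\frac{(\beta^\top a)^2}{1+J^\circ(L(a))}+C\,\frac{\log(dT)}T .
$$

When $d_1\asymp d_2\gtrsim\log T$, this is the rate in Theorem 3.4 with a larger constant in the threshold.

### 4.2 Higher-Order Tensors

Now let $r=1$, and let the loading $\mathcal L$ be a $d_1\times\dots\times d_K$ tensor, with $K$ fixed and $d=\prod_kd_k$. An *unfolding* uses a nonempty proper subset of the modes as rows and the rest as columns. Let $\lambda$ be the largest spectral norm among the unfoldings of $\mathcal L$.

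The indices from all unfoldings can be pooled in Step 3, and the proof of Theorem 3.2 then applies to each unfolding. By Theorem 3.4, the proxy pilot with small $\delta$ gives a consistent polynomial-time forecast if

$$
T=o(\min_kd_k)\qquad\text{and}\qquad\liminf\rho^2T\lambda^2/\sqrt d>1 .
$$

For the converse, let $\mathcal L^G=\mathcal L\times_1G_1\cdots\times_KG_K$. The $G_k$ are independent $d_k\times d_k$ matrices with i.i.d. $N(0,1/d_k)$ entries. This transformation preserves the CP and Tucker ranks almost surely, and the squared Frobenius norm in expectation.

**Theorem 4.2.** Let $\mathcal X_t=f_t\mathcal L^G+\mathcal E_t$ under Assumption 3.1(i), with $h\ge1$ and any $\mathcal L$. Consider a forecast $\langle\mathcal B,\mathcal X_T\rangle$ whose filter $\mathcal B$ is a polynomial of degree at most $D\ge1$ in $\mathcal X_1,\dots,\mathcal X_{T-1}$. Its coefficients may depend on $\mathcal L$ and on the observed targets. If $T\to\infty$ and $D^KT\lambda^2/\sqrt d\to0$, its risk averaged over $G$ is at least

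$$
\frac{(1-o(1))\,\beta^2}{1+T\|\mathcal L\|_F^4/d}.
$$

Thus, below the threshold for every unfolding, such filters obtain only the vectorized signal $T\|\mathcal L\|_F^4/d$. The theorem does not restrict computationally unlimited forecasts.

## 5 Conclusion

For one Gaussian factor, the spectral information (1) determines the attainable forecast accuracy for loadings of any rank, in the sense of (4). A regression on binned singular vectors attains it adaptively. Up to constants, the gain over vectorization comes entirely from singular values above one sharp threshold.

We have not determined the exact minimax risk for several factors, for dependent observations or for higher-order tensors. The exact risk when the information stays bounded also remains open.

## Appendix A: Proofs of Theorems

For a matrix $L$, let $\tilde L=ULV^\top$ with independent Haar orthogonal $U$ and $V$, and set

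$$
Q(\tau)=\mathbb E\big\|\mathbb E[\tilde L\mid\sqrt\tau\tilde L+Z]\big\|_F^2 .
$$

This function is nondecreasing and at most $\|L\|_F^2$. We also write

$$
Z(g)=\sum_{t\le m}g_tE_t,\qquad \psi_w(x)=\mathbb E\,\Phi_w(L(x)+Z),
$$

so that $Y(g)=L(F^\top g)+Z(g)$. Standard Gaussian concentration, comparison and singular value bounds are used as in Vershynin (2018).

### Proof of Theorem 3.1

Rotate $L(a)$ at random to obtain $\tilde L$. It suffices to bound the average risk. Reveal $f_1,\dots,f_{T-1}$, the past regression errors and the component of $f_T$ orthogonal to $a$.

The remaining task is to estimate $(\beta^\top a)\xi$, where $\xi=a^\top f_T$, from the sufficient statistics

$$
\sqrt{\tau_0}\,\tilde L+Z_0,\qquad \xi\tilde L+Z_1,\qquad\text{where }\tau_0=\sum_{t<T}(a^\top f_t)^2 .
$$

By Lemma B.4 and Jensen's inequality, the risk is at least

$$
\frac{(\beta^\top a)^2}{1+\mathbb E\big[\tfrac12(1+\xi^2)\,Q(\tau_0+\xi^2)\big]} .
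$$

The variable $\tau_0+\xi^2$ exceeds $(1+\eta/2)T$ with probability at most $e^{-cT}$, and $Q=O(d)=e^{o(T)}$. The expectation is therefore at most $Q((1+\eta/2)T)+o(1)$.

For any fixed small $\delta$, Lemma B.2(iii) gives

$$
(1-\delta)\sqrt{Q((1+\eta/2)T)}\le\sqrt{\mathcal I(L(a),(1+\eta)T)}+o(1).
$$

Taking $\delta$ small proves the claim. ∎

### Proof of Theorem 3.2

*A filter for each direction.* Work on the event of Lemma B.3 and the event that defines the pilot's accuracy. Put $\tau=(1-\delta)\varrho T$ and fix a unit vector $a$.

The map $g\mapsto F^\top g$ is invertible on $\hat{\mathcal F}$. Hence some unit $g\in\hat{\mathcal F}$ has $F^\top g=\mu a$, with $\sqrt{\varrho T}\le\mu\le2\sqrt T$. For the nearest $g'\in\mathcal N$,

$$
Y(g')=\mu L(a)+Z(g')+\Xi,\qquad\|\Xi\|_F\le C. \tag{5}
$$

Let $w\in\mathcal W_0$ and $B=B_w(Y(g'))$. Apply (2) with $A=Y(g')$ and $A'=A-(\mu-\sqrt\tau)L(a)$. Together with Lemma B.3, this gives

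$$
(\mu-\sqrt\tau)\langle B,L(a)\rangle\ge\psi_w(\mu a)-\psi_w(\sqrt\tau a)-C\sqrt T .
$$

Since $\psi_w$ is convex and $\mu-\sqrt\tau\ge c\sqrt T$,

$$
\langle B,L(a)\rangle\ge\langle w,\phi(\sqrt\tau)\rangle-C, \tag{6}
$$

where $\phi$ is the vector in (1) for $L(a)$. By Lemmas B.1 and B.2, some $w\in\mathcal W_0$ makes the right side at least $(1-\delta)\sqrt{\mathcal I(L(a),\tau)}-C$. Since $w$ is constant on bins, $B$ lies in the span of the filters of $g'$.

*Combining filters.* Let $\mathcal H$ be the set of matrices of Frobenius norm at most one that lie in the span of the filters of a single net point. Put

$$
\gamma_B=(\langle B,L_i\rangle)_{i\le r},\qquad H(x)=\max_{B\in\mathcal H}\langle B,L(x)\rangle .
$$

For $B\in\operatorname{conv}\mathcal H$ and $b\ge0$, the forecast $b\langle B,X_T\rangle$ has risk at most $\|\beta-b\gamma_B\|^2+b^2$. By Fenchel duality, the minimum of this expression is

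$$
R^*=\max_{x\in\mathbb R^r}\{2\beta^\top x-\|x\|^2-H(x)^2\}
=\max_{\|a\|=1}\frac{(\beta^\top a)^2}{1+H(a)^2}. \tag{7}
$$

The set $\{\gamma_B:B\in\mathcal H\}\subset\mathbb R^r$ is compact and connected. By Carathéodory's theorem for connected sets, each point of its convex hull is a convex combination of at most $r$ of its elements. Thus one of the models in Step 4 contains a forecast with risk at most $R^*$.

*The regression.* Condition on the training data. For each model in Step 4, the variable $\beta^\top f_t$ and the model's indices span a Gaussian space of dimension at most $C\log(2d)$. There are at most $(3dT)^{r^2}$ models.

Write $\|\cdot\|$ for the population $L^2$ norm, and use the subscript $n$ for hold-out averages. Put $\nu=C\sqrt{\log(dT)/T}=o(1)$. Gaussian singular value bounds, chi-square bounds and a union bound show that, with probability $1-O(T^{-2})$, every $W$ in every one of these spaces satisfies

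$$
(1-\nu)\|W\|\le\|W\|_n\le(1+\nu)\|W\|,\qquad|\langle\epsilon,W\rangle_n|\le\nu\|W\|_n .
$$

Let $\hat W$ and $W^*$ be the fitted forecast and the forecast found above, each minus $\beta^\top f_t$. Least squares gives

$$
\|\hat W\|_n^2-\|W^*\|_n^2\le2\nu(\|\hat W\|_n+\|W^*\|_n),
$$

so $\|\hat W\|_n\le\|W^*\|_n+2\nu$. Consequently, with probability $1-O(T^{-2})$,

$$
\|\hat W\|\le(1+\delta)\sqrt{R^*}+C\sqrt{\log(dT)/T}. \tag{8}
$$

The conditional risk before truncation is $\|\hat W\|^2$. After truncation, the exceptional events contribute $O(T\cdot T^{-2})$. Truncation can increase the loss only when $|\beta^\top f_T|>\sqrt T$, and this contributes $O(e^{-cT})$. Combine (6)–(8) and take $\delta$ small. ∎

### Proof of Theorem 3.3

We show that both pilots have accuracy $1-3\delta$. Theorem 3.2 with $\eta/2$ then gives the result, because $\mathcal I$ is nondecreasing in $\tau$ and its divergence absorbs the constant $C$. Take $6\delta\le\eta$.

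*(i)* Work on the event of Lemma B.3, and let $\mathcal F$ be the column space of $F$. The criterion (3) is at most $C\sqrt T$ at $\mathcal F$, and hence also at $\hat{\mathcal F}$.

Let $\omega$ be the largest principal angle between the two spaces, with principal vector $g\in\mathcal F$. Then $P_{\mathcal F}P_{\hat{\mathcal F}}g=(\cos^2\omega)g$. Choose a unit vector $e$ orthogonal to both spaces and put

$$
g'=P_{\hat{\mathcal F}}g+(\sin\omega)e .
$$

This is a unit vector with the same projection on $\hat{\mathcal F}$ as $g$.

Write $F^\top g=\mu a$, where $\|a\|=1$ and $\mu^2\ge(1-2\delta)T$. Then $F^\top g'=(\mu\cos^2\omega)a$, so for all $w\in\mathcal W_0$,

$$
\psi_w(\mu a)-\psi_w((\mu\cos^2\omega)a)\le C\sqrt T .
$$

Put $\tau=(1-3\delta)T$. The function $s\mapsto\psi_w(sa)$ is even and convex. For a suitable $w\in\mathcal W_0$, its slope on $[\sqrt\tau,\infty)$ is at least $(1-\delta)\sqrt{\mathcal I(L(a),\tau)}$. Therefore

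$$
\min\{\mu\sin^2\omega,\ \mu-\sqrt\tau\}\le\frac{C\sqrt T}{\sqrt{\mathcal I(L(a),\tau)}}=o(\sqrt T).
$$

Since $\mu-\sqrt\tau\ge c\sqrt T$, we obtain $\omega\to0$. Every unit $\hat g\in\hat{\mathcal F}$ has $\|F^\top\hat g\|\ge\sigma_r(F)\cos\omega$, which gives the stated accuracy.

*(ii)* Each inner run uses at least $(1-3\delta)T$ pairs, and its proxy pilot has accuracy $(1-2\delta)\rho^2$. The value of $\tau$ in (6) is thus at least $(1-6\delta)\rho^2T$. By (6)–(8), each inner forecast has conditional risk $o(1)$ with probability $1-O(T^{-2})$.

On the omitted block, its differences from $\beta f_t$ are conditionally i.i.d. centered Gaussian. The prediction vector is therefore within $o(\sqrt T)$ of $\beta F$ with probability $1-O(T^{-2})$. Since $\beta\ne0$, its angle with $\mathcal F$ tends to zero. ∎

### Proof of Theorem 3.4

Put $M=\sqrt\tau L$, $x_j=\tau s_j^2$ and $q=\sqrt\tau\,\phi(\sqrt\tau)$. Then $\|q\|^2=\tau\mathcal I$. By (2), every nonnegative, nonincreasing $w$ satisfies

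$$
\langle w,q\rangle\ge\mathbb E\Phi_w(M+Z)-\mathbb E\Phi_w(Z). \tag{9}
$$

*Lower bound by $J_0$.* Take $w\in\mathcal W$ proportional to $(\mathbb E\sigma_j(M+Z))_j$. Each singular value has variance at most one. Hence

$$
\|q\|\ge\sqrt{\|M\|_F^2+d-d_1}-\sqrt d\ \ge\ \tfrac12\sqrt{\tau J_0}-1 .
$$

*Lower bound by $J_1$.* We claim that there is $c_1=c_1(\eta)>0$ such that

$$
\frac1k\sum_{j\le k}q_j\ge\frac{c\,x_k}{\sqrt{x_k+d_2}}
\qquad\text{if }k\le c_1d_1\text{ and }x_k\ge(1+\eta)\sqrt d. \tag{10}
$$

Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values. By (9),

$$
\sum_{j\le k}q_j\ge\mathbb E\|M+Z\|_{(k)}-k(\sqrt{d_1}+\sqrt{d_2}).
$$

For diagonal $M$, the expectation is convex and even in each diagonal entry. It can therefore only decrease when $M$ is replaced by $\sqrt x\operatorname{diag}(I_k,0)$, where $x=x_k$. Let $Y$ be this matrix plus $Z$.

Fix an integer $p$, to be chosen below, and let $U_0$ span the first $k$ row coordinates. Take successive polar decompositions

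$$
U_0^\top Y=S_0V_1^\top,\qquad(I-U_0U_0^\top)YV_1=U_1S_1,\qquad U_1^\top Y(I-V_1V_1^\top)=S_2V_2^\top,\quad\dots
$$

At each step project off all earlier vectors on the same side, and stop at $U_p$. The compression $(U_0,\dots,U_p)^\top Y(V_1,\dots,V_p)$ is block bidiagonal, with positive semidefinite $k\times k$ blocks $S_0,\dots,S_{2p-1}$.

The first block comes from $(\sqrt xI_k+Z_{11},\ Z_{12})$. Its smallest squared singular value is at least $(\sqrt x-\|Z_{11}\|_2)_+^2+\sigma_k(Z_{12})^2$. Each later block comes from a conditionally standard Gaussian matrix, with one dimension $k$ and the other at least $d_1-pk$ or $d_2-pk$, alternately.

By rotation invariance, each $\mathbb ES_i$ is a multiple of $I_k$. An $n\times k$ Gaussian matrix has $\mathbb E\sigma_k\ge\sqrt n-\sqrt k$. The multiples are therefore at least

$$
\sqrt{x+d_2},\ \sqrt{d_1},\ \sqrt{d_2},\ \dots,\ \sqrt{d_1},
$$

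each reduced by $C\sqrt{pk}$. Let $S$ be the $(p+1)\times p$ bidiagonal matrix with the displayed entries. Compression does not increase $\|\cdot\|_{(k)}$, so Jensen's inequality gives

$$
\mathbb E\|Y\|_{(k)}\ge k\big(\|S\|_2-C\sqrt{pk}\big).
$$

With $\theta=x/\sqrt d$ and $A_p$ the adjacency matrix of the path on $p$ vertices,

$$
S^\top S=(d_1+d_2)I_p+\sqrt d\,(A_p+\theta e_1e_1^\top).
$$

At $\theta=1+\eta$, the Rayleigh quotient of $A_p+\theta e_1e_1^\top$ at $(\theta^{-i})_{i\le p}$ tends to $\theta+1/\theta>2$ as $p\to\infty$. Fix $p=p(\eta)$ so that it exceeds $2$. The top eigenvalue is increasing in $\theta$ and at least $\theta$. It is thus at least $2+c\theta$ for all $\theta\ge1+\eta$, and

$$
\|S\|_2-\sqrt{d_1}-\sqrt{d_2}\ge\frac{c\,x}{\sqrt{x+d_2}}\ge c\sqrt{d_1/2}.
$$

A small enough $c_1\le1/(p+1)$ absorbs $C\sqrt{pk}$ and proves (10).

Hardy's inequality gives $4\|q\|^2\ge\sum_k(k^{-1}\sum_{j\le k}q_j)^2$. If $c_1d_1\ge1$, the first $\lfloor c_1d_1\rfloor$ terms of $J_1(1+\eta)$ carry at least a fraction $c_1/2$ of that sum, because the terms decrease. Hence $\mathcal I\ge cJ_1(1+\eta)$. If $c_1d_1<1$, then $J_1\le d_1J_0\le CJ_0$. This completes the lower bound.

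*Upper bound.* By Lemma B.2 it suffices to bound $\tau Q(\tau)$. Write $\tilde M=\sum_j\sqrt{x_j}\,\tilde u_j\tilde v_j^\top$ and $Y=\tilde M+Z$. Split $\tilde M=M_++M_-$, where $M_+$ contains the $k$ terms with $x_j>(1-\eta)\sqrt d$. Put $Q_\pm=\mathbb E\|\mathbb E[M_\pm\mid Y]\|_F^2$. Then $\tau Q(\tau)\le2Q_++2Q_-$. Revealing more information can only increase $Q_\pm$.

First reveal all the $\tilde u_j$. The terms are then orthogonal, and the $j$th contributes at most $x_j$. If $d_2\ge2d_1$, bound this contribution further by revealing the other right vectors. Then $\tilde v_j$ is uniform on the unit sphere of a space of dimension $n\ge d_2/2$, and its marginals are sub-Gaussian with variance proxy $1/n$. Lemma B.5 with $\kappa=1$ bounds the contribution by $8x_j^2/d_2$.

For either aspect ratio, a term with $x_j\ge\sqrt d/2$ thus contributes at most $Cx_j^2/(x_j+d_2)$. A term with $x_j\le\sqrt d$ contributes at most $8d_1$. Therefore

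$$
Q_+\le C\tau J_1(1-\eta),\qquad Q_-\le8d_1^2 .
$$

Fix a small $\zeta=\zeta(\eta)$. If $d_1<1/\zeta$, then $Q_-\le C$. If $\|M\|_F^2\ge\zeta^2d_1\sqrt d$, then $d_1^2\le C\tau J_0$. In both cases we are done.

In the remaining case, $k\le2\zeta^2d_1$, and $x_j\le\zeta\sqrt d$ for $j>k':=\lceil\zeta d_1\rceil$. Now reveal only the first $k$ pairs of singular vectors. Then $M_-$ is a randomly rotated $(d_1-k)\times(d_2-k)$ matrix with squared singular values $x_j'=x_{k+j}$. For a conditionally independent copy $M_-'$,

$$
\langle M_-,M_-'\rangle\overset d=\sum_{i,j}\sqrt{x_i'x_j'}\,O_{ij}O_{ij}' ,
$$

where $O$ and $O'$ are independent Haar matrices of sizes $d_1-k$ and $d_2-k$.

Apply Lemma B.6 to each of them with block size $k'$, and call the resulting constants $b_j$ and $b_j'$. For independent standard normals, $\mathbb Ee^{\kappa GG'}=(1-\kappa^2)^{-1/2}$. Conditional Jensen therefore gives

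$$
\mathbb E\,e^{(1+\eta)\langle M_-,M_-'\rangle}\le\prod_{i,j}(1-\kappa_{ij}^2)^{-1/2},
\qquad\kappa_{ij}^2=\frac{(1+\eta)^2x_i'x_j'}{(b_jb_j')^2}.
$$

For $j\le k'$ we have $\kappa_{ij}^2\le(1-\eta^2)^2(1+C\sqrt\zeta)$, and for $j>k'$ we have $\kappa_{ij}^2\le C\zeta$. These two constants $C$ are absolute. For small $\zeta$, all $\kappa_{ij}^2$ are thus at most $1-\eta^2/2$.

The logarithm of the product is then at most $C\sum_{i,j}\kappa_{ij}^2\le C\|M\|_F^4/d$. Lemma B.5 and the trivial bound give

$$
Q_-\le C\min\{\|M\|_F^2,\ \|M\|_F^4/d\}\le C\tau J_0 .\qquad∎
$$

### Proof of Corollary 3.1

If $T\|L\|_F^4/d\to\infty$, then $J_0\to\infty$ for $\tau\asymp T$, because $d/T\to\infty$. Apply Theorems 3.3 and 3.4 to the $1\times d$ layout.

If $\theta>1$, take $\eta$ small and $\tau=(1-\eta)T$. Inequality (10) with $k=1$ gives $\phi_1(\sqrt\tau)^2\ge cd_1/T\to\infty$. The search pilot then has accuracy $1-3\delta$. By (6) with $w=e_1$, the leading rank-one filter $B$ has $|\langle B,L\rangle|\to\infty$. Regression on this one index is consistent by the argument for (8).

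If $\theta<1$, then $J_1(1-\eta)=0$ at $\tau=(1+\eta)T$ for small $\eta$ and large $T$. If $T\|L\|_F^4/d$ is bounded along a subsequence, so is $\mathcal I$. Theorem 3.1 then rules out uniform consistency. ∎

### Proof of Theorem 4.1

The derivations of (7) and (8) remain valid, so it suffices to show $1+H(a)^2\ge cJ^\circ(L(a))$. We may assume $\|L(a)\|_F\ge1$.

Condition on the pilot and write (5) as $Y=\mu L(a)+Z'$. Apply Gaussian comparison and concentration to orthonormal bases of $\hat{\mathcal F}$ and of the span of the $L_i$. With probability $1-O(T^{-2})$, uniformly in $a$,

$$
\|Z'\|_2^2\le C(d_2+\log T),\qquad\|Z'\|_F^2\le C(d+\log T),\qquad|\langle Z',L(a)\rangle|\le C\sqrt{\log T}\,\|L(a)\|_F .
$$

The last two bounds show that the filter $B=Y/\|Y\|_F$ satisfies

$$
\langle B,L(a)\rangle^2\ge\frac{c\,\|L(a)\|_F^4}{\|L(a)\|_F^2+d/T}.
$$

Next let $s_j=\sigma_j(L(a))$, and let $\mathcal A$ be the index set of the sum in $J^\circ$. If $\mathcal A$ is nonempty, take $w\in\mathcal W$ proportional to $s_j1\{j\in\mathcal A\}$, and let $\underline w$ be as in Lemma B.1. For large $C_1$, (2) and Weyl's inequality give

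$$
\langle B_{\underline w}(Y),L(a)\rangle\ge\sum_j\underline w_j\Big(s_j-\frac{2\|Z'\|_2}\mu\Big)\ge\frac{1-\sqrt\delta}2\Big(\sum_{j\in\mathcal A}s_j^2\Big)^{1/2}.
$$

Both filters belong to $\mathcal H$. ∎

### Proof of Theorem 4.2

We use Theorem 2.2 of Schramm and Wein (2022). Let $(x,S)$ have finite moments, and let $Y=S+Z$ with independent standard Gaussian noise. Then every polynomial $P$ of degree at most $D$ satisfies

$$
(\mathbb E[xP(Y)])^2\le\mathbb E[P(Y)^2]\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!\,,
$$

where $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each $S_i$. Related graph expansions appear in Kunisky, Moore and Wein (2024).

Condition on the past factors and regression errors, and put $\tau=\sum_{t<T}f_t^2$. Let $\mathcal K_\ell$ be the $\ell$th cumulant tensor of $\mathcal L^G$. Applying the inequality to each entry and using Cauchy–Schwarz gives

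$$
(\mathbb E\langle\mathcal B,\mathcal L^G\rangle)^2\le Q_D\,\mathbb E\|\mathcal B\|_F^2,
\qquad Q_D=\sum_{\ell=1}^{D+1}\frac{\tau^{\ell-1}\|\mathcal K_\ell\|_F^2}{(\ell-1)!}.
$$

The conditional risk $\mathbb E(\langle\mathcal B,\mathcal L^G\rangle-\beta)^2+\mathbb E\|\mathcal B\|_F^2$ is therefore at least $\beta^2/(1+Q_D)$.

By Wick's formula for cumulants, $\mathcal K_\ell$ vanishes for odd $\ell$. For even $\ell$, it is a sum over $K$-tuples $\pi$ of perfect matchings of $\{1,\dots,\ell\}$ whose union is connected. The term for $\pi$ is $d^{-\ell/2}m_\pi$ times a product of Kronecker deltas with Frobenius norm $d^{\ell/4}$. Here $m_\pi$ contracts $\ell$ copies of $\mathcal L$, pairing mode $k$ according to the $k$th matching.

We claim that $|m_\pi|\le\|\mathcal L\|_F^2\lambda^{\ell-2}$. The argument is in the spirit of Mingo and Speicher (2012). The union graph has no cut vertex. Indeed, a component left by deleting a cut vertex would be joined to that vertex by some matchings but not by others, so its size would be both odd and even.

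The vertices can therefore be ordered so that each, except the first and last, has both an earlier and a later neighbor (Lempel, Even and Cederbaum, 1967). Contract in this order. Each interior vertex applies an unfolding tensored with an identity, an operator of norm at most $\lambda$. Each of the two end vertices contributes $\|\mathcal L\|_F$. This proves the claim.

For $\ell=2j+2\le D+1$, there are at most $((2j+1)!!)^K\le D^{jK}$ tuples. Hence

$$
Q_D\le\frac{\tau\|\mathcal L\|_F^4}d\sum_{j\ge0}\Big(\frac{D^K\tau\lambda^2}{\sqrt d}\Big)^{2j}.
$$

The result follows because $\tau/T\to1$ in probability. ∎

## Appendix B: Lemmas and Proofs

**Lemma B.1.** For $w\in\mathcal W$, let $\underline w$ replace the entries in each bin by their minimum. Then $\|w-\underline w\|^2\le\delta$. Moreover, there is a set $\mathcal W_0\subset\mathcal W$ of vectors constant on bins, with $e_1\in\mathcal W_0$ and $\log|\mathcal W_0|\le C\log(2d)$, such that

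$$
\max_{w_0\in\mathcal W_0}\langle w,w_0\rangle\ge1-\delta\quad\text{for every }w\in\mathcal W .
$$

*Proof.* A bin with more than one element has at most $\delta k_l$ elements. Summation by parts gives

$$
\|w-\underline w\|^2\le\delta\sum_{l\ge1}k_l(w_{k_l}^2-w_{k_{l+1}}^2)\le\delta\sum_{l\ge1}(k_l-k_{l-1})w_{k_l}^2\le\delta .
$$

The projection of $w$ on the vectors constant on bins is therefore nonincreasing, with squared norm at least $1-\delta$. Take a minimal $\sqrt\delta$-net of the members of $\mathcal W$ that are constant on bins, and add $e_1$. These vectors lie in a space of dimension at most $C\log(2d)$. ∎

**Lemma B.2.** For any $L$ and $0<\mu<\mu'$:

(i) $\phi(\mu)$ is nonnegative and nonincreasing in $j$, and $\mathcal I(L,\tau)$ is nondecreasing in $\tau$;

(ii) $\mathcal I(L,\mu^2)\le Q(\mu^2)$;

(iii) $(1-\delta)\sqrt{Q(\mu^2)}\le\sqrt{\mathcal I(L,\mu'^2)}+C\sqrt{\log(2d)}/(\mu'-\mu)$.

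*Proof.* Let $Y=\mu\tilde L+Z$ and $\bar L(Y)=\mathbb E[\tilde L\mid Y]$. Since $\|\tilde L\|_F$ is constant, $\mu\bar L$ is the gradient of the function $A\mapsto\log\mathbb Ee^{\mu\langle\tilde L,A\rangle}$, which is convex and rotation invariant.

The form of such gradients is classical (Lewis, 1995). At a diagonal $Y$, the sign changes that fix $Y$ force $\bar L$ to be diagonal. Apply $\langle\bar L(Y)-\bar L(Y'),Y-Y'\rangle\ge0$ with $Y'$ obtained by changing the sign of one diagonal entry, or by swapping two. The singular values are almost surely positive and distinct, so

$$
\bar L(Y)=\sum_jb_j\,u_j(Y)v_j(Y)^\top,\qquad b_1\ge\dots\ge b_{d_1}\ge0 .
$$

Put $z_j=u_j(Y)^\top\tilde Lv_j(Y)$. This is the derivative of $\sigma_j(\mu\tilde L+Z)$ in $\mu$. Thus $b=\mathbb E[z\mid Y]$ and $\phi(\mu)=\mathbb Ez=\mathbb Eb$. This proves the first part of (i) and, by Jensen's inequality, (ii). It also gives

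$$
\sqrt{\mathcal I(L,\mu^2)}=\max_{w\in\mathcal W}\frac\partial{\partial\mu}\mathbb E\Phi_w(\mu L+Z),
$$

which is nondecreasing by convexity.

For (iii), Lemma B.1 gives $(1-\delta)\|b\|\le\mathbb E[\max_{w\in\mathcal W_0}\langle w,z\rangle\mid Y]$. By (2) and convexity,

$$
\langle w,z\rangle\le\frac{\Phi_w(\mu'\tilde L+Z)-\Phi_w(\mu\tilde L+Z)}{\mu'-\mu}\le\sqrt{\mathcal I(L,\mu'^2)}+\frac\Delta{\mu'-\mu},
$$

where $\Delta$ is the largest deviation of the numerator from its mean over $w\in\mathcal W_0$. Each numerator is $2$-Lipschitz in $Z$, and its conditional mean does not depend on the rotation. Hence $\mathbb E\Delta^2\le C\log(2d)$. Taking $L^2$ norms proves (iii). ∎

**Lemma B.3.** Under Assumption 3.1, the following holds with probability $1-O(e^{-cT})$. The singular values of $F$ lie in $[\sqrt{(1-2\delta)T},\,2\sqrt T]$, and

$$
|\Phi_w(L(x)+Z(g))-\psi_w(x)|\le C\sqrt T
$$

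for all $w\in\mathcal W_0$, all $\|x\|\le2\sqrt T$ and all unit $g\in\mathbb R^m$.

*Proof.* The first claim is standard. For the second, fix $w$ and $x$, and put $\Psi(A)=\Phi_w(L(x)+A)$. We use the Maurey–Pisier rotation argument (Pisier, 1986). By smoothing, we may take $\Psi$ differentiable. Along a unit-speed great circle $g_s$,

$$
\Psi(Z(g_\omega))-\Psi(Z(g_0))=\int_0^\omega\langle\nabla\Psi(Z(g_s)),Z(\dot g_s)\rangle\,ds .
$$

The matrix $Z(\dot g_s)$ is standard Gaussian and independent of $Z(g_s)$, and $\|\nabla\Psi\|_F\le1$. By Jensen's inequality, the increment is sub-Gaussian with variance proxy $\omega^2$.

Dudley's inequality on the sphere, with concentration at one point, now gives

$$
\sup_{\|g\|=1}|\Psi(Z(g))-\psi_w(x)|\le C(\sqrt m+u)
$$

with probability at least $1-4e^{-u^2}$. Take $u^2=2T$ and a union bound over $\mathcal W_0$ and a $d^{-1/2}$-net for $x$. There are $e^{o(T)}$ pairs. Replacing $x$ by its nearest net point changes the expression by $O(1)$. ∎

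**Lemma B.4.** Let $\xi\sim N(0,1)$, $\tilde L$, $Z_0$ and $Z_1$ be independent, and fix $\tau_0>0$. Every estimator of $\xi$ based on $Y_0=\sqrt{\tau_0}\tilde L+Z_0$ and $Y_1=\xi\tilde L+Z_1$ has mean squared error at least

$$
\Big(1+\mathbb E\big[\tfrac12(1+\xi^2)\,Q(\tau_0+\xi^2)\big]\Big)^{-1}.
$$

*Proof.* The van Trees inequality (Gill and Levit, 1995) gives the lower bound $(1+\mathbb E\,\iota(\xi))^{-1}$, where $\iota$ is the Fisher information. The densities are smooth because $\tilde L$ is bounded.

Fix $\xi$ and put $\tau=\tau_0+\xi^2$ and $\mu=\sqrt\tau$. Rotate the observations into

$$
Y=\frac{\sqrt{\tau_0}Y_0+\xi Y_1}\mu=\mu\tilde L+Z,\qquad W=\frac{\sqrt{\tau_0}Y_1-\xi Y_0}\mu .
$$

Here $W$ is standard Gaussian and independent of $(\tilde L,Z)$. View matrices as vectors, and let $\bar L$ and $\Sigma$ be the posterior mean and covariance of $\tilde L$ given $Y$. The score is

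$$
\mathbb E[\langle\tilde L,Z_1\rangle\mid Y,W]=\frac{\sqrt{\tau_0}}\mu\langle\bar L,W\rangle+\frac\xi\mu S,
$$

where $S=\mathbb E[\langle\tilde L,Z\rangle\mid Y]=\langle\bar L,Y\rangle-\mu\|L\|_F^2$. Therefore

$$
\iota(\xi)=\frac{\tau_0}\tau Q(\tau)+\frac{\xi^2}\tau\,\mathbb ES^2 .
$$

Since $\nabla S=\bar L+\mu\Sigma Y$, Gaussian integration by parts gives

$$
\mathbb ES^2=\mathbb E\langle\tilde L,\nabla S\rangle=Q(\tau)+\mu\,\mathbb E[\bar L^\top\Sigma Y].
$$

The posterior depends on $(\tau,Y)$ only through $\mu Y=\tau\tilde L+\sqrt\tau Z$. The gradient of $\|\bar L\|^2$ in this variable is $2\Sigma\bar L$. Differentiating $Q$ thus gives

$$
\tau Q'(\tau)=\mu\,\mathbb E[\bar L^\top\Sigma Y]+\tau\,\mathbb E[\bar L^\top\Sigma\bar L].
$$

The last term is nonnegative, so $\mathbb ES^2\le Q(\tau)+\tau Q'(\tau)$. Hence

$$
\iota(\xi)\le Q(\tau_0+\xi^2)+\xi^2Q'(\tau_0+\xi^2).
$$

Finally, integration by parts in $\xi$ gives $\mathbb E[\xi^2Q'(\tau_0+\xi^2)]=\tfrac12\mathbb E[(\xi^2-1)Q(\tau_0+\xi^2)]$. ∎

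**Lemma B.5.** Let $M$ be a bounded random array independent of $Z$, and let $M'$ be an independent copy. For every $\kappa>0$,

$$
\mathbb E\big\|\mathbb E[M\mid M+Z]\big\|_F^2\le\frac2\kappa\log\mathbb E\,e^{(1+\kappa)\langle M,M'\rangle}.
$$

*Proof.* Let $P_s$ be the law of $\sqrt sM+Z$. The identity of Guo, Shamai and Verdú (2005) can be written as

$$
\mathrm{KL}(P_s\,\|\,P_0)=\frac12\int_0^s\mathbb E\big\|\mathbb E[M\mid\sqrt uM+Z]\big\|_F^2\,du .
$$

The integrand is nondecreasing. Also,

$$
\mathrm{KL}(P_s\,\|\,P_0)\le\log\int(dP_s/dP_0)^2\,dP_0=\log\mathbb Ee^{s\langle M,M'\rangle}.
$$

Take $s=1+\kappa$ and restrict the integral to $[1,s]$. ∎

**Lemma B.6.** Let $1\le k\le n/4$. An $n\times n$ Haar matrix $O$ can be coupled with a standard Gaussian matrix $G$ so that $\mathbb E[G\mid O]=O\operatorname{diag}(b_1,\dots,b_n)$. Here $b_j\ge\sqrt n-\sqrt k$ for $j\le k$, and $b_j\ge\sqrt n/2$ for all $j$.

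*Proof.* Split $G=(G_1,G_2)$ after $k$ columns and take the polar decompositions

$$
G_1=O_1S_1,\qquad(I-O_1O_1^\top)G_2=O_2S_2 .
$$

Then $O=(O_1,O_2)$ is Haar and independent of $(S_1,S_2,O_1^\top G_2)$, and $O_1^\top G_2$ has mean zero. By invariance, $\mathbb ES_1$ and $\mathbb ES_2$ are multiples of the identity.

The first multiple is at least $\mathbb E\sigma_k(G_1)\ge\sqrt n-\sqrt k$. The second is the mean of a uniformly chosen singular value of a square Gaussian matrix of size $n'=n-k$. This variable has second moment $n'$ and fourth moment $n'(2n'+1)$. By Hölder's inequality, its mean is at least $\sqrt{n'/3}\ge\sqrt n/2$. ∎
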